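\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Le}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{re}{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Reed-Muller Codes Achieve the Capacity of the Binary Erasure Channel under Every Pre-transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polarization-adjusted convolutional (PAC) codes and other pre-transformed codes multiply the input of the polar transform by a unit upper-triangular matrix. In this paper, we prove that Reed-Muller (RM) codes achieve the capacity of the binary erasure channel under maximum-likelihood decoding after \emph{every} such pre-transformation. If the length is $2^m$, $m\ge5$, and the rate is at least $(\log_2 m)/\sqrt m$ below capacity, the block error probability is at most $2^m/m!$. The proof uses no symmetry of the code. On any binary memoryless symmetric channel, the same bound holds with the cutoff rate in place of capacity. For every information set, we also prove that no pre-transformation increases the weight enumerator at any point of $[0,1]$. Hence none increases the union bound on the Gaussian channel.
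\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} and Reed-Muller (RM) codes are spanned by rows of the same matrix. At short lengths, their performance can be improved by letting each frozen bit depend linearly on the earlier bits. Cyclic redundancy checks \cite{niu}, dynamically frozen bits \cite{trifonov} and polarization-adjusted convolutional (PAC) codes \cite{pac} all work in this way. Each of them amounts to a pre-transformation by an upper-triangular matrix $T$ \cite{lzg}.

Little is known that holds for all $T$. The minimum distance cannot decrease \cite{lzg}, and the minimum-weight codewords for a given $T$ are analyzed in \cite{rowshan,zunker}. For a uniformly random $T$, the average weight spectrum is computed in \cite{avg}. Li \emph{et al.} \cite{source} found the asymptotic average number of low-weight codewords of pre-transformed RM codes. They also showed that, for decreasing polar codes, the average number of minimum-weight codewords is at most the original number. These results concern low noise or a random matrix. They leave open whether a badly chosen $T$ can make the code fail at rates where the original code is reliable.

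Without pre-transformation, RM codes achieve capacity on the binary erasure channel (BEC) \cite{kkmpsu} and on all binary memoryless symmetric (BMS) channels \cite{rp,as,pfister}. On the BEC, their gap to capacity at length $N$ and constant rate was recently shown to be $N^{-1/2+o(1)}$ \cite{hkmu}. All of these proofs use the permutation group of the code, which pre-transformation does not preserve.

In this paper, we show that on the BEC the RM information set alone guarantees capacity. For every $T$, the pre-transformed RM code achieves capacity under block maximum-likelihood (ML) decoding (Theorems \ref{th1} and \ref{th2}). The proof splits the code recursively, as in channel polarization, but first correlates the erasures in the two halves. This interpolation was used by Hassani, Kudekar, Mondelli and Urbanke \cite{hkmu} for Plotkin sums of nested codes, and they combined it with Fourier analysis and symmetry. We observe that it gives an inequality for all linear codes, and that the correlation can be tuned so that the capacities of the synthetic channels equal the rates of RM codes at every step. The recursion then closes by Pascal's rule. To our knowledge, this is the first proof without symmetry even when $T$ is the identity.

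We prove three further results, again for every $T$. For any information set, the weight enumerator on $[0,1]$ is at most that of the original code (Theorem \ref{th3}). On any BMS channel, pre-transformed RM codes are reliable up to at least the cutoff rate (Theorem \ref{th4}); we do not prove that they reach capacity there. Finally, we give a sufficient condition for a general information set to achieve BEC capacity in bit error probability (Theorem \ref{th5}).

Section II recalls monomial codes, pre-transformation and erasure decoding. Section III presents the results, and Section IV concludes. The complete proofs are in the appendices.

\section{Background}
\subsection{Monomial Codes}
Let $F=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, $N=2^m$ and $F_N=F^{\otimes m}$. The columns of $F_N$ can be labelled by the points of $\mathbf F_2^m$ so that the $i$-th row is the evaluation vector of $x_{m-1}^{a_{m-1}}\cdots x_0^{a_0}$, where $N-i=\sum_j a_j2^j$ \cite{bdot}. We identify rows, row indices and monomials, and we identify vectors of length $N$ with multilinear polynomials.

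An information set $\cI$ is a set of $K$ rows. It spans the monomial code $\cC(\cI)$ of rate $K/N$. The code RM$(m,r)$ is obtained when $\cI$ consists of all monomials of degree at most $r$. We call $\cI$ \emph{closed under divisors} if $f\in\cI$ and $g\mid f$ imply $g\in\cI$. Decreasing monomial codes \cite{bdot}, which include polar codes and RM codes, have this property.

\subsection{Pre-Transformed Codes}
A pre-transformation is any $N\times N$ upper-triangular binary matrix $T$ with ones on the diagonal. PAC codes use Toeplitz matrices. The rows of $TF_N$ indexed by $\cI$ span a code $\cC(\cI,T)$ of dimension $K$. If $\cI$ is the information set of RM$(m,r)$, we call it a \emph{pre-transformed RM$(m,r)$ code}.

Such a code has minimum distance exactly $2^{m-r}$. The lower bound is proved in \cite{lzg}, and it also follows from Theorem \ref{th3} below. For the upper bound, the last $2^r$ rows of $TF_N$ are codewords. They span all polynomials in $x_0,\dots,x_{r-1}$, including the monomial $x_{r-1}\cdots x_0$ of weight $2^{m-r}$.

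For a binary linear code $\cC$ of even length, write codewords in two halves and define
\begin{align*}
\cC^-&=\{c'+c'' : (c',c'')\in\cC\},\\
\cC^+&=\{v : (v,v)\in\cC\}.
\end{align*}
Let $\cI^-=\{g: x_{m-1}g\in\cI\}$ and $\cI^+=\{g: g\in\cI\}$, where $g$ runs over the monomials in $x_0,\dots,x_{m-2}$. Write $T=\left(\begin{smallmatrix}T^-&S\\0&T^+\end{smallmatrix}\right)$ in blocks of size $N/2$. The input $(a,b)$ is encoded as $(u+v,v)$, where
\[
u=aT^-F_{N/2},\qquad v=(aS+bT^+)F_{N/2}.
\]
Since $u=0$ if and only if $a=0$,
\begin{align}
\label{split}
\cC(\cI,T)^{\pm}=\cC(\cI^{\pm},T^{\pm}).
\end{align}
In particular, let $\cC$ be a pre-transformed RM$(m,r)$ code with $r\le m-1$. Then $\cC^+$ is a pre-transformed RM$(m-1,r)$ code, and $\cC^-$ is a pre-transformed RM$(m-1,r-1)$ code (the zero code if $r=0$). These two codes need not be nested, and $S$ couples them arbitrarily.

\subsection{Erasure Decoding}
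Let $\cC$ be a binary linear code of length $n$. For a set $\cE$ of coordinates, let $\cC[\cE]$ be the subcode supported in $\cE$, and let $D_{\cC}(\cE)=\dim\cC[\cE]$. When $\cE$ is erased, the codewords compatible with the output form a coset of $\cC[\cE]$. For the erasure set $\cE$ of BEC$(p)$, define
\[
H_{\cC}(p)=\EE\, D_{\cC}(\cE),\qquad P_{\cC}(p)=\Pr\left(D_{\cC}(\cE)>0\right).
\]
Thus $H_{\cC}(p)$ is the conditional entropy of a uniform codeword given the output, and $P_{\cC}(p)\le H_{\cC}(p)$ is the block error probability of ML decoding, with ties counted as errors.

We have $H_{\cC}'(p)=\sum_i\EE\left[D_{\cC}(\cE\cup\{i\})-D_{\cC}(\cE\setminus\{i\})\right]$. The $i$-th difference is the indicator that the other unerased bits do not determine bit $i$, and it is nondecreasing in $\cE$. Hence $H_{\cC}$ is nondecreasing, convex and $n$-Lipschitz, and the average bit erasure probability of optimal decoding is $pH'_{\cC}(p)/n$. These facts are standard \cite{kkmpsu}.

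\section{Guarantees for every pre-transformation}
\subsection{Notations and definitions}
We write $\log$ for the base-2 logarithm, $w(c)$ for Hamming weight and $Q$ for the Gaussian tail function. We set $\binom nj=0$ unless $0\le j\le n$, and we use the bound $\binom nj\le 2^n/\sqrt n$ for $n\ge1$. Define
\[
R(m,r)=2^{-m}\sum_{j\le r}\binom mj,\qquad \delta(m,r)=2^{-m}\binom{m-1}{r}.
\]
The rate of RM$(m,r)$ is $R(m,r)$, and Pascal's rule gives
\begin{equation}
\label{pascal}
\begin{aligned}
R(m-1,r-1)&=R(m,r)-\delta(m,r),\\
R(m-1,r)&=R(m,r)+\delta(m,r).
\end{aligned}
\end{equation}
As in \cite{source}, $N(d)$ and $N(d,T)$ count the codewords of weight $d$ in $\cC(\cI)$ and $\cC(\cI,T)$. The weight enumerator of $\cC$ is $A_{\cC}(z)=\sum_{c\in\cC}z^{w(c)}$. The matrix $T$ is always fixed and arbitrary: no expectation below is taken over $T$.

\subsection{Pre-transformed RM codes on the BEC}
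One polarization step turns BEC$(p)$ into two erasure channels with parameters $p\pm p(1-p)$. For ML decoding, we may use any smaller step instead.

\begin{Le}
\label{le1}
Let $\cC$ be any binary linear code of even length, $0\le p\le1$ and $0\le t\le p(1-p)$. Then
\begin{align}
\label{key}
H_{\cC}(p)\le H_{\cC^-}(p+t)+H_{\cC^+}(p-t).
\end{align}
\end{Le}
\begin{proof}
See Appendix \ref{ap1}.
\end{proof}

\begin{re}
The proof interpolates between independent and identical erasures on the two halves. For Plotkin sums of nested codes, this interpolation, with the same range of $t$, is the basis of \cite[Lemma 4.1]{hkmu}, where it yields a finer estimate. The principle that correlating erasures can only hurt also appears in \cite{psz}. The point of Lemma \ref{le1} is that (\ref{key}) needs neither nesting nor $S=0$.
\end{re}

Next, the rates of RM codes split no faster than the erasure channel polarizes. The only exceptions are repetition codes and single parity-check codes.

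\begin{Le}
\label{le2}
If $1\le r\le m-2$, then
\begin{align}
\label{slow}
\delta(m,r)\le R(m,r)\left(1-R(m,r)\right).
\end{align}
\end{Le}
\begin{proof}
See Appendix \ref{ap1}.
\end{proof}

The two lemmas give our main bound, which is non-asymptotic.

\begin{theo}
\label{th1}
Let $r,s\ge0$ be integers with $r+s\le m-1$. Every pre-transformed RM$(m,r)$ code $\cC$ satisfies
\begin{align}
\label{main}
H_{\cC}\left(1-R(m,r+s)\right)\le\frac{1}{(2^{s+1})!}\binom{m-s-1}{r}.
\end{align}
\end{theo}
\begin{proof}
The details are in Appendix \ref{ap2}, and the outline is as follows.

\emph{Step 1.} The channel capacity is $R(m,r+s)$. Apply Lemma \ref{le1} with $t=\delta(m,r+s)$, which Lemma \ref{le2} allows. Each component code then sees a channel whose capacity is the rate of the RM code $s$ orders above it.

\emph{Step 2.} Repeat until the code is zero, or $r+s=0$, or $r+s=m-1$. In the last case, the expected number of erasures is one and the minimum distance is $2^{s+1}$. So each such component contributes at most $1/(2^{s+1})!$.

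\emph{Step 3.} Count the components by Pascal's rule.
\end{proof}

\begin{theo}
\label{th2}
Let $m\ge5$, $0<p<1$, and let $r\ge0$ satisfy
\begin{align}
\label{gap}
R(m,r)\le 1-p-\frac{\log m}{\sqrt m}.
\end{align}
Every pre-transformed RM$(m,r)$ code $\cC$ satisfies
\begin{align}
\label{block}
P_{\cC}(p)\le H_{\cC}(p)\le \frac{2^m}{m!}.
\end{align}
Moreover, with $d=2^{m-r}$, for all $0<q<p$,
\begin{align}
\label{expo}
q^{d}\le P_{\cC}(q)\le e^{-d\left(\sqrt{-\ln q}-\sqrt{-\ln p}\right)^2}.
\end{align}
\end{theo}
\begin{proof}
We take $s\approx\log m$ in Theorem \ref{th1}, and use the threshold theorem of \cite{tz} for (\ref{expo}). See Appendix \ref{ap2}.
\end{proof}

\begin{re}
Consecutive RM rates differ by at most $1/\sqrt m$. So for fixed $p$, the largest $r$ allowed by (\ref{gap}) gives a rate tending to $1-p$, and capacity is achieved uniformly in $T$. At a fixed positive gap to capacity, the block error probability is $e^{-\Theta(d)}$ for every $T$. The upper bounds pass to subcodes, so they hold for any information set whose monomials have degree at most $r$.
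\end{re}

\begin{re}
At constant rate there are $2^{\Omega(N^2)}$ distinct pre-transformed RM codes. Indeed, take $T^{\pm}$ to be identity matrices and vary the entries of $S$ whose row is in $\cI^-$ and whose column is not in $\cI^+$. At most $N!$ of these codes are permutations of RM$(m,r)$. For RM$(m,r)$ itself, the gap in \cite{hkmu} is much smaller than the gap in (\ref{gap}).
\end{re}

\subsection{Weight spectrum of pre-transformed codes}
We now compare a pre-transformed code directly with the original code. Both have $2^K$ codewords, so $N(d,T)\le N(d)$ cannot hold for all $d$ unless the spectra are equal. The comparison does hold for all binomial moments.

\begin{theo}
\label{th3}
For every information set $\cI$, every pre-transformation $T$ and every integer $0\le k\le N$,
\begin{align}
\label{moments}
\sum_{d=0}^k N(d,T)\binom{N-d}{k-d}\le\sum_{d=0}^k N(d)\binom{N-d}{k-d}.
\end{align}
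Consequently,
\begin{align}
\label{dom}
A_{\cC(\cI,T)}(z)\le A_{\cC(\cI)}(z),\qquad 0\le z\le1.
\end{align}
\end{theo}
\begin{proof}
We turn $\cC(\cI,T)$ into $\cC(\cI)$ in $m$ steps, one for each variable, and show that no step decreases the binomial moments. The operation resembles shifting in extremal set theory. See Appendix \ref{ap3}.
\end{proof}

\begin{re}
Letting $z\to0$ in (\ref{dom}) shows that, at the first weight where the two spectra differ, the pre-transformed code has fewer codewords. This contains the distance bound of \cite{lzg}. It also contains the inequality of \cite[Theorem 4]{source}, without the average over $T$ and without the assumption that the code is decreasing.

By Craig's formula \cite{craig}, the union bound on the binary-input Gaussian channel with $E_s/N_0=\gamma$ is
\[
\sum_{c\ne0}Q\big(\sqrt{2\gamma w(c)}\big)=\frac1\pi\int_0^{\pi/2}\!\big(A_{\cC}(e^{-\gamma/\sin^2\phi})-1\big)\,d\phi .
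\]
So no pre-transformation increases it, at any signal-to-noise ratio. The same is true of the Bhattacharyya bound on any BMS channel. We do not claim such a comparison for the exact ML error probability.
\end{re}

\subsection{Pre-transformed RM codes on BMS channels}
A BMS channel $W$ is equivalent to a binary symmetric channel (BSC) whose crossover probability $\zeta\in[0,\frac12]$ is drawn independently for each use and revealed to the receiver \cite{mct}. Let $Z=2\sqrt{\zeta(1-\zeta)}$ and
\[
R_*(W)=1-\EE\log(1+Z).
\]
By Jensen's inequality, $R_*(W)$ is at least the cutoff rate $1-\log(1+\EE Z)$. It equals the cutoff rate on the BSC and the capacity on the BEC.

\begin{theo}
\label{th4}
Let $\cC$ be any pre-transformed RM$(m,r)$ code, where $0\le r\le m-1$.

1) For $0\le z\le1$, let $L(z)=\max\{0,K-N+N\log(1+z)\}$. Then
\begin{align}
\label{enum}
0\le\log A_{\cC}(z)-L(z)\le\frac12\binom{m-1}{r}\le\frac{N}{2\sqrt m}.
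\end{align}

2) If $m\ge5$ and $R(m,r)\le R_*(W)-(\log m)/\sqrt m$, then the ML block error probability of $\cC$ on the BMS channel $W$ is at most $2^m/m!$.
\end{theo}
\begin{proof}
We combine Theorems \ref{th1} and \ref{th2} with an inequality of Samorodnitsky \cite{sam}, following the method of \cite{hss}. See Appendix \ref{ap4}.
\end{proof}

\begin{re}
By (\ref{enum}), the Bhattacharyya bound is exponentially large at any fixed rate above the cutoff rate, with or without pre-transformation. So Theorem \ref{th2} cannot be obtained from (\ref{dom}) and that bound.
\end{re}

\begin{re}
\label{bsc}
Our proof of capacity does not carry over to the BSC, because (\ref{key}) fails there even for $t=0$. Let $\cC$ consist of the words $(c_1,c_2,c_3,c_2,c_3,c_1)$. Then $\cC^-$ is the even-weight code and $\cC^+$ is the repetition code, both of length 3. On BSC$(\epsilon)$, the conditional entropies of $\cC$, $\cC^-$ and $\cC^+$ are $6\epsilon+o(\epsilon)$, $(3\log3)\epsilon+o(\epsilon)$ and $o(\epsilon)$ as $\epsilon\to0$, and $6>3\log 3$.
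\end{re}

\subsection{General information sets on the BEC}
Lemma \ref{le1} applies to any information set. Put $\cI_0=\cI$. For $0\le j<m$, let $\cI_{j+1}$ be $\cI_j^-$ or $\cI_j^+$ according to an independent fair coin. Define
\[
R_j=\frac{|\cI_j|}{2^{m-j}},\qquad \delta_j=\frac{|\cI_j^+|-|\cI_j^-|}{2^{m-j}},
\]
so that $R_{j+1}=R_j\pm\delta_j$. Let $\eta_j$ be the distance from $\delta_j$ to the interval $[0,R_j(1-R_j)]$, and let
\[
\eta(\cI)=\sum_{j=0}^{m-1}\EE\,\eta_j .
\]
This number depends only on $\cI$ and can be computed with $O(N)$ arithmetic operations.

\begin{theo}
\label{th5}
Let $\cI$ have rate $R$. For every $T$,
\begin{align}
\label{general}
H_{\cC(\cI,T)}(1-R)\le \frac N2\,\eta(\cI).
\end{align}
Hence, for $p<1-R$, the average bit erasure probability on BEC$(p)$ is at most $\eta(\cI)/(2(1-R-p))$. If $\cI$ is closed under divisors, then
\begin{align}
\label{jump}
\eta(\cI)\le\EE\max_{0\le j<m}\delta_j .
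\end{align}
\end{theo}
\begin{proof}
See Appendix \ref{ap5}.
\end{proof}

As an example, consider the polarization weight (PW) construction \cite{pw} with base $\beta\ge1$. For some threshold $\theta$, its information set contains every monomial with $\sum_l a_l\beta^l<\theta$ and no monomial with $\sum_l a_l\beta^l>\theta$.

\begin{cor}
\label{co1}
Let $\cI$ be a PW information set, and let $k$ be an integer with $1\le k<m$ and $\beta^k<2$. Then
\begin{align}
\label{pwb}
\eta(\cI)\le\frac1{\sqrt k}+\frac{k+1}{2\sqrt{m-k}}.
\end{align}
In particular, suppose that $m\to\infty$, $\beta\to1$, and the rates tend to a limit below $1-p$. Then the average bit erasure probability on BEC$(p)$ tends to zero, uniformly in $T$.
\end{cor}
\begin{proof}
See Appendix \ref{ap5}.
\end{proof}

\begin{re}
The condition $\eta(\cI)\to0$ is sufficient, and we do not claim that it is necessary. Corollary \ref{co1} does not give capacity for a fixed base such as $\beta=2^{1/4}$.
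\end{re}

\section{Conclusion}
We have shown that RM codes achieve the capacity of the BEC, and at least the cutoff rate of any BMS channel, under every pre-transformation. We have also shown that, for any information set, pre-transformation never increases the weight enumerator on $[0,1]$. Two questions remain open. The first is whether every pre-transformed RM code achieves capacity on all BMS channels; Remark \ref{bsc} shows that this needs a different argument. The second is whether the gap $(\log m)/\sqrt m$ on the BEC can be reduced to a negative power of $N$ for all $T$.

\appendices

\section{}
\label{ap1}
\begin{proof}[Proof of Lemma \ref{le1}]
Let $\cC$ have length $2n$, and group the coordinates into the pairs $\{j,n+j\}$, $1\le j\le n$. We erase the pairs independently. In pair $j$, both coordinates are erased with probability $p-t_j$, only the first with probability $t_j$, only the second with probability $t_j$, and neither with probability $1-p-t_j$. Here $0\le t_j\le p(1-p)$, so all four numbers are non-negative. Let $\cE$ be the erased set and put
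\[
G(t_1,\dots,t_n)=\EE\,D_{\cC}(\cE).
\]
If every $t_j$ equals $p(1-p)$, the channel is BEC$(p)$ and $G=H_{\cC}(p)$.

\emph{Step 1: $G$ is nonincreasing in each $t_j$.} Condition on the set $\cE_{00}$ of erasures outside pair $j$. Let $\cE_{10}$, $\cE_{01}$ and $\cE_{11}$ be obtained from $\cE_{00}$ by adding $j$, $n+j$ and both, respectively. The conditional expectation of $D_{\cC}(\cE)$ is affine in $t_j$, with slope
\begin{align}
\label{slope}
D_{\cC}(\cE_{10})+D_{\cC}(\cE_{01})-D_{\cC}(\cE_{00})-D_{\cC}(\cE_{11}).
\end{align}
The spaces $\cC[\cE_{10}]$ and $\cC[\cE_{01}]$ intersect in $\cC[\cE_{00}]$, and their sum lies in $\cC[\cE_{11}]$. So (\ref{slope}) is at most zero. The law of $\cE_{00}$ does not depend on $t_j$, which proves the claim. Therefore
\begin{align}
\label{step1}
H_{\cC}(p)\le G(t,\dots,t).
\end{align}

\emph{Step 2: splitting the code.} Let all $t_j$ equal $t$. Let $\cE^-$ be the set of pairs with at least one erasure, and $\cE^+$ the set of pairs with two erasures. The linear map $(c',c'')\mapsto c'+c''$ sends $\cC[\cE]$ into $\cC^-[\cE^-]$. Its kernel on $\cC[\cE]$ is $\{(v,v):v\in\cC^+[\cE^+]\}$. Hence
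\begin{align}
\label{step2}
D_{\cC}(\cE)\le D_{\cC^-}(\cE^-)+D_{\cC^+}(\cE^+).
\end{align}
The sets $\cE^-$ and $\cE^+$ are distributed as the erasure sets of BEC$(p+t)$ and BEC$(p-t)$, respectively. Taking expectations in (\ref{step2}) and using (\ref{step1}) gives (\ref{key}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{le2}]
By (\ref{pascal}), inequality (\ref{slow}) is equivalent to
\begin{align}
\label{square}
R(m,r)^2\le R(m-1,r-1).
\end{align}
We use induction on $m\ge3$.

\emph{Case 1: $r=1$.} Here (\ref{square}) reads $(m+1)^2\le2^{m+1}$, which holds for $m\ge3$.

\emph{Case 2: $r=m-2$.} Replacing $r$ by $m-1-r$ preserves $\delta(m,r)$ and turns $R(m,r)$ into $1-R(m,r)$. So (\ref{slow}) follows from Case 1. Cases 1 and 2 cover $m=3$ and $m=4$.

\emph{Case 3: $2\le r\le m-3$.} The inductive hypothesis applies to $(m-1,r-1)$ and $(m-1,r)$. By (\ref{pascal}) and convexity,
\begin{align*}
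R(m,r)^2&\le\tfrac12R(m-1,r-1)^2+\tfrac12R(m-1,r)^2\\
&\le\tfrac12R(m-2,r-2)+\tfrac12R(m-2,r-1)\\
&=R(m-1,r-1).\qedhere
\end{align*}
\end{proof}

\section{}
\label{ap2}
\begin{proof}[Proof of Theorem \ref{th1}]
Fix $s$ and put $d_s=2^{s+1}$. We use induction on $m\ge s+1$, proving the claim for all admissible $r$ and all $T$ at once. Let $p=1-R(m,r+s)$.

\emph{Case 1: $r+s=m-1$.} This includes the base case $m=s+1$. Here $p=1/N$, and $\cC$ has minimum distance $2^{m-r}=d_s$. The Singleton bound applied to $\cC[\cE]$ gives
\[
D_{\cC}(\cE)\le\max\{0,|\cE|-d_s+1\}\le\binom{|\cE|}{d_s}.
\]
The right side counts the erased subsets of size $d_s$. Therefore
\[
H_{\cC}(p)\le\binom{N}{d_s}N^{-d_s}\le\frac1{d_s!}.
\]
This is (\ref{main}), since $\binom{m-s-1}{r}=1$.

\emph{Case 2: $r=s=0$.} The last row of $TF_N$ is the all-one vector, so $\cC$ is the repetition code. Here $p=1-1/N$ and $H_{\cC}(p)=(1-1/N)^N\le 1/e$. The right side of (\ref{main}) is $1/2$.

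\emph{Case 3: $1\le r+s\le m-2$.} Let $t=\delta(m,r+s)$. By Lemma \ref{le2}, $0\le t\le p(1-p)$. By (\ref{pascal}),
\begin{align*}
p+t&=1-R(m-1,(r-1)+s),\\
p-t&=1-R(m-1,r+s).
\end{align*}
By (\ref{split}), the inductive hypothesis applies to $\cC^+$ with order $r$ and, if $r\ge1$, to $\cC^-$ with order $r-1$. If $r=0$, then $\cC^-$ is the zero code and $H_{\cC^-}=0=\binom{m-s-2}{-1}$. In both cases Lemma \ref{le1} gives
\begin{align*}
H_{\cC}(p)&\le\frac1{d_s!}\left[\binom{m-s-2}{r-1}+\binom{m-s-2}{r}\right]\\
&=\frac1{d_s!}\binom{m-s-1}{r}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $s=\lceil\log m\rceil-1$, so that $0\le s\le\log m$ and $2^{s+1}\ge m$. By (\ref{gap}),
\[
R(m,r+s)\le R(m,r)+\frac{s}{\sqrt m}\le1-p<1.
\]
Thus $r+s\le m-1$ and $p\le1-R(m,r+s)$. Since $H_{\cC}$ is nondecreasing, Theorem \ref{th1} gives $H_{\cC}(p)\le2^m/m!$. This proves (\ref{block}).

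The lower bound in (\ref{expo}) is the probability that the support of one fixed codeword of weight $d$ is erased.

For the upper bound we use the following theorem of Tillich and Z\'emor \cite{tz}. If a binary linear code $\cC$ has minimum distance $d$ and $P_{\cC}(p_0)=\frac12$, then for $0<q<p_0$,
\[
P_{\cC}(q)\le Q\left(\sqrt{2d}\left(\sqrt{-\ln q}-\sqrt{-\ln p_0}\right)\right).
\]
For $m\ge5$, (\ref{block}) gives $P_{\cC}(p)<\frac12$, so $p_0>p$. The upper bound in (\ref{expo}) now follows from $Q(x)\le e^{-x^2/2}$ for $x\ge0$.
\end{proof}

\section{}
\label{ap3}
We use the following fact here and in Appendix \ref{ap4}. If $V$ and $V'$ are subspaces of $\mathbf F_2^n$, then $(v_0+V)\cap V'$ is empty or a coset of $V\cap V'$. Hence
\begin{align}
\label{coset}
|(v_0+V)\cap V'|\le|V\cap V'|.
\end{align}

\begin{proof}[Proof of Theorem \ref{th3}]
Fix $k$. Let $\psi(d)=\binom{N-d}{k-d}$ be the number of $k$-sets of coordinates that contain a given $d$-set. For a linear code $\cC$ of length $N$, put
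\[
B_k(\cC)=\sum_{f\in\cC}\psi(w(f)).
\]
Fix a variable $x_j$. Every polynomial can be written uniquely as $x_ju+v$, where $u$ and $v$ do not involve $x_j$. Let $U$ be the space of all $u$ that occur in codewords of $\cC$. Let $V$ be the space of codewords with $u=0$. Define the linear code
\[
\Gamma_j\cC=\{x_ju+v: u\in U,\ v\in V\}.
\]
For $u\in U$, the set $\{v:x_ju+v\in\cC\}$ is a coset $v_u+V$. Thus $\Gamma_j$ replaces each of these cosets by $V$, and it preserves the dimension.

\emph{Step 1: $B_k(\cC)\le B_k(\Gamma_j\cC)$.} Write the coordinates as $(y,x_j)$ with $y\in\mathbf F_2^{m-1}$, and view $u,v$ as functions of $y$. Define
\begin{align*}
J(u,v)={}&\{(y,1):u(y)=1\}\\
&\cup\{(y,0),(y,1):u(y)=0,\ v(y)=1\}.
\end{align*}
If $u(y)=1$, then $x_ju+v$ equals 1 at exactly one of the points $(y,0)$ and $(y,1)$. If $u(y)=0$, it equals $v(y)$ at both. So $w(x_ju+v)=|J(u,v)|$, and $\psi(w(x_ju+v))$ is the number of $k$-sets $\cE$ that contain $J(u,v)$.

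Let $V_{u,\cE}=\{v:J(u,v)\subseteq\cE\}$. Exchanging the order of summation gives
\begin{align*}
B_k(\cC)&=\sum_{|\cE|=k}\ \sum_{u\in U}|(v_u+V)\cap V_{u,\cE}|,\\
B_k(\Gamma_j\cC)&=\sum_{|\cE|=k}\ \sum_{u\in U}|V\cap V_{u,\cE}|.
\end{align*}
If $\cE$ misses a point $(y,1)$ with $u(y)=1$, then $V_{u,\cE}$ is empty. Otherwise $V_{u,\cE}$ consists of the $v$ that vanish at every $y$ with $u(y)=0$ and $\{(y,0),(y,1)\}\not\subseteq\cE$, so it is a subspace. The claim follows term by term from (\ref{coset}).

\emph{Step 2: $\Gamma_0\Gamma_1\cdots\Gamma_{m-1}\cC(\cI,T)=\cC(\cI)$.} For $f=x_ju+v\ne0$, let $\ell_j(f)=x_ju$ if $u\ne0$, and $\ell_j(f)=f$ otherwise. Then $\ell_j(f)\neq0$, and $f\in\cC$ implies $\ell_j(f)\in\Gamma_j\cC$.

The map $\ell_j$ keeps exactly those monomials of $f$ in which the exponent of $x_j$ is largest. So applying $\ell_{m-1},\dots,\ell_0$ in this order leaves a single monomial, the one with the lexicographically largest $(a_{m-1},\dots,a_0)$. This is the monomial of $f$ with the smallest row index.

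Since $T$ is upper-triangular with unit diagonal, this procedure sends the $i$-th row of $TF_N$ to the $i$-th row of $F_N$. Hence $\Gamma_0\cdots\Gamma_{m-1}\cC(\cI,T)$ contains $\cC(\cI)$. Both codes have dimension $K$, so they are equal.

Steps 1 and 2 prove (\ref{moments}). Finally, the binomial theorem gives
\[
A_{\cC}(z)=\sum_{k=0}^NB_k(\cC)z^k(1-z)^{N-k},
\]
and (\ref{dom}) follows.
\end{proof}

\section{}
\label{ap4}
For $\mathbf z\in[0,1]^n$ and $X\subseteq\mathbf F_2^n$, let $A_X(\mathbf z)=\sum_{c\in X}\prod_{i\in\supp c}z_i$. This is the expected number of words of $X$ supported in a random set that contains each $i$ independently with probability $z_i$. So for a linear code $\cC$ and any $c_0$, (\ref{coset}) gives
\begin{align}
\label{coset2}
A_{c_0+\cC}(\mathbf z)\le A_{\cC}(\mathbf z).
\end{align}
For equal $z_i$, the next lemma is the inequality of \cite{sam} in the form used in \cite{hss}. We need unequal $z_i$, so we include a proof.

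\begin{Le}
\label{le3}
Let $\cC$ be a binary linear code of length $n$ and $\mathbf z\in[0,1]^n$. Let $\cE$ contain each $i$ independently with probability $\lambda_i=\log(1+z_i)$. Then $\log A_{\cC}(\mathbf z)\le\EE\,D_{\cC}(\cE)$.
\end{Le}
\begin{proof}
Fix all variables except $z_i$, and write $A_{\cC}(\mathbf z)=a+bz_i$. Here $a\ge1$ is the sum over the subcode $\{c\in\cC:c_i=0\}$. The number $b$ is the sum over the remaining codewords, with $z_i$ set to 1. If there are any such codewords, they form a coset of the subcode. So $0\le b\le a$ by (\ref{coset2}).

The function $x\mapsto(1+x)^{\lambda_i}$ is concave and agrees with $1+xz_i$ at $x=0$ and $x=1$. Hence it is at least $1+xz_i$ on $[0,1]$. Taking $x=b/a$,
\[
\log(a+bz_i)\le(1-\lambda_i)\log a+\lambda_i\log(a+b).
\]
So replacing $z_i$ by an independent Bernoulli$(\lambda_i)$ variable does not decrease the expectation of $\log A_{\cC}$. Do this for $i=1,\dots,n$ in turn. At the end $\mathbf z$ is the indicator vector of $\cE$, and $\log A_{\cC}(\mathbf z)=D_{\cC}(\cE)$.
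\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
1) Let $R=K/N$ and $\lambda=\log(1+z)$. Since $H_{\cC}$ is nondecreasing and $N$-Lipschitz, Lemma \ref{le3} gives
\begin{align*}
\log A_{\cC}(z)\le H_{\cC}(\lambda)&\le H_{\cC}(1-R)+N\max\{0,\lambda-1+R\}\\
&=H_{\cC}(1-R)+L(z).
\end{align*}
Theorem \ref{th1} with $s=0$ gives $H_{\cC}(1-R)\le\frac12\binom{m-1}{r}$, and $\binom{m-1}{r}\le\binom mr\le N/\sqrt m$.

For the lower bound, $A_{\cC}(z)\ge1$. Also, summing (\ref{coset2}) over the $2^{N-K}$ cosets gives $(1+z)^N\le2^{N-K}A_{\cC}(z)$.

2) Condition on the crossover probabilities of the $N$ channel uses, and let $\mathbf Z=(Z_1,\dots,Z_N)$ be the corresponding values of $Z$. By the Bhattacharyya bound, the conditional error probability is at most
\[
\min\{1,A_{\cC}(\mathbf Z)-1\}\le\log A_{\cC}(\mathbf Z),
\]
where we used $\min\{1,x\}\le\log(1+x)$ for $x\ge0$. Apply Lemma \ref{le3} and average over $\mathbf Z$. The $Z_i$ are i.i.d., so after averaging, $\cE$ contains each coordinate independently with probability $p=\EE\log(1+Z)=1-R_*(W)$. The error probability is therefore at most $H_{\cC}(p)$.

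If $p=0$, this is zero. Otherwise the assumption on the rate gives $0<p<1$ and (\ref{gap}), and Theorem \ref{th2} completes the proof.
\end{proof}

\section{}
\label{ap5}
\begin{proof}[Proof of Theorem \ref{th5}]
We prove (\ref{general}) by induction on $m$. For $m=0$, either the code is zero, or $R=1$ and nothing is erased. So both sides vanish.

For $m\ge1$, let $\cC=\cC(\cI,T)$ and $p=1-R$. Let $t$ be the point of $[0,p(1-p)]$ closest to $\delta_0$, so that $|t-\delta_0|=\eta_0$. The codes $\cC^{\pm}$ have rates $R^{\pm}=R\pm\delta_0$, and
\begin{align*}
p+t&=1-R^-+(t-\delta_0),\\
p-t&=1-R^+-(t-\delta_0).
\end{align*}
At most one of the two corrections $\pm(t-\delta_0)$ is positive, and $H_{\cC^{\pm}}$ is nondecreasing and $\frac N2$-Lipschitz. By Lemma \ref{le1}, (\ref{split}) and the inductive hypothesis,
\begin{align*}
H_{\cC}(1-R)&\le H_{\cC^-}(1-R^-)+H_{\cC^+}(1-R^+)+\tfrac N2\eta_0\\
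&\le\tfrac N4\eta(\cI^-)+\tfrac N4\eta(\cI^+)+\tfrac N2\eta_0=\tfrac N2\eta(\cI).
\end{align*}
For any $p<1-R$, convexity gives $H'_{\cC}(p)\le H_{\cC}(1-R)/(1-R-p)$. This proves the bound on the bit erasure probability $pH'_{\cC}(p)/N$.

Now let $\cI$ be closed under divisors. Then $\cI^-\subseteq\cI^+$, and both sets are again closed under divisors. So every $\delta_j\ge0$. Since $R_j\pm\delta_j\in[0,1]$, we have $\delta_j\le R_j\le1-\delta_j$, and thus $R_j(1-R_j)\ge\delta_j(1-\delta_j)$. Therefore $\eta_j\le\delta_j^2$.

Let $\sigma$ be the first $j$ with $\eta_j>0$, and let $\sigma=m$ if there is none. The process $R_j$ is a martingale with increments $\pm\delta_j$, the time $\sigma$ is a stopping time, and $R_m\in\{0,1\}$. Hence
\[
\eta(\cI)\le\EE\sum_{j=\sigma}^{m-1}\delta_j^2=\EE\left[R_m^2-R_\sigma^2\right]=\EE\left[R_\sigma(1-R_\sigma)\right].
\]
If $\sigma=m$, then $R_\sigma(1-R_\sigma)=0$. If $\sigma<m$, then $R_\sigma(1-R_\sigma)<\delta_\sigma$. This proves (\ref{jump}).
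\end{proof}

\begin{proof}[Proof of Corollary \ref{co1}]
We use Erd\H{o}s's form of the Littlewood-Offord lemma \cite{erdos}. Given $n$ weights, each at least $\omega>0$, the sum of a uniformly random subset lies in any fixed half-open interval of length $\omega$ with probability at most $2^{-n}\binom{n}{\lfloor n/2\rfloor}\le1/\sqrt n$.

A PW information set is closed under divisors, so (\ref{jump}) applies. The first $j$ coins fix the exponents $a_{m-1},\dots,a_{m-j}$, which are independent and uniform.

\emph{Case 1: $j<m-k$.} Let $n=m-j-1\ge k$. Then $2\delta_j$ is the probability that a uniform monomial in $x_0,\dots,x_{n-1}$ lies in $\cI_j^+\setminus\cI_j^-$. Given the first $j$ coins, this event confines $\sum_{l<n}a_l\beta^l$ to a closed interval of length $\beta^n$. Since $\beta^k<2$, two half-open intervals of length $\beta^{n-k}$ cover it. Condition on $a_0,\dots,a_{n-k-1}$ and apply the lemma to the $k$ remaining weights. This gives $\delta_j\le1/\sqrt k$.

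\emph{Case 2: $j\ge m-k$.} Here $\delta_j\le\frac12$, and all these $\delta_j$ vanish unless $0<R_{m-k}<1$. That event confines $\sum_{l\ge k}a_l\beta^l$ to a closed interval of length $\sum_{l<k}\beta^l\le k\beta^k$. This interval is covered by $k+1$ half-open intervals of length $\beta^k$. So the event has probability at most $(k+1)/\sqrt{m-k}$.

The two cases and (\ref{jump}) give (\ref{pwb}). If $\beta\to1$, we can choose $k\to\infty$ with $\beta^k<2$ and $k=o(\sqrt m)$. Then $\eta(\cI)\to0$, and the last claim follows from Theorem \ref{th5}.
\end{proof}

\end{document}
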